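# Short Proofs for Limits and Instability of Sliced-Wasserstein Critical Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the analysis of critical points of the Sliced-Wasserstein (SW) objective by Vauthier, Korba and Mérigot. Their main theorem says that an atomless weak limit of critical points is critical. We prove it by passing to the limit in the criticality equation at a single typical point. The argument uses Fubini's theorem and dominated convergence, and it never differentiates the objective. A variant removes the assumptions on atoms and supports. We also give a short proof of their other principal result, the instability of measures that contain a segment. It follows from a comparison of SW with the mean pairwise distance, and it holds in every dimension $d\ge2$.

## 1. Introduction

Many learning procedures fit a cloud of particles to a target distribution $\rho$ by running gradient descent on a discrepancy. The Sliced-Wasserstein distance (Rabin et al., 2012) is a common choice, because it only requires transport on the line. The resulting problem is not convex, so two questions about its critical points arise. Does criticality survive as the number of particles grows? Can a lower-dimensional critical point be stable?

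Vauthier, Korba and Mérigot (2025), hereafter VKM, address both. Their Theorem 4.5 shows that criticality passes to atomless weak limits, in analogy with a result of Sarrazin for the Wasserstein distance. Its proof is variational and has three ingredients:

- an upper expansion of $\mathrm{SW}_2^2$, obtained by lifting one-dimensional plans to $\mathbb R^d$ through disintegrations (Proposition 4.7(b));
- a matching lower expansion, obtained from Kantorovich potentials (Proposition 4.7(c));
- an induction on affine Grassmannians, which controls the atoms of projections (Proposition A.1).

Their Proposition 5.2 shows that a planar measure containing a segment is unstable. Its proof decomposes the target in each direction, computes the perturbed quantile functions explicitly, and estimates three angular regions separately.

Several later works are close to ours. Choi and Seo (2027, Proposition 12) extend the equivalence between the variational and barycentric notions of criticality to all atomless measures. In their Section 2.4, they prove convergence of the barycentric maps when the limit has positive projected densities and the target has continuous quantile functions. Cozzi and Santambrogio (2026, Remark 4.3) express $\mathrm{SW}_2^2$ through the mean pairwise distance when the target has uniform projections. Vauthier (2026) computes the Hessian of the particle objective. For targets with bounded projected densities, he deduces that weak limits of local minimizers have finite $1$-Riesz energy.

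**Contributions and outline.** Section 2 fixes notation and lists the textbook facts we use. Section 3 treats the limit theorem, with a proof that needs neither expansion and replaces the induction by one application of Fubini's theorem. We then show that the theorem holds for all targets with finite second moment and all weak limits. Section 4 derives the instability result from an inequality that extends the identity of Cozzi and Santambrogio. The proofs are in Appendix A. They use no result from the research papers discussed above.

## 2. Background

**Measures and weak convergence.** Let $\mathcal P_2(\mathbb R^d)$ be the set of probability measures with finite second moment. For a probability measure $\alpha$ on $\mathbb R$, let $F_\alpha$ be its distribution function and $F_\alpha^{-1}$ its quantile function. If $F_\alpha$ is continuous and $A\sim\alpha$, then $F_\alpha(A)$ is uniform on $(0,1)$.

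If $\mu_N\to\mu$ weakly, then $\liminf\mu_N(O)\ge\mu(O)$ for every open set $O$. On the line, the distribution functions then converge at each continuity point of the limit, and the quantile functions converge almost everywhere (Billingsley, 1995, Sections 25 and 29).

**1D optimal transport.** Let $\alpha,\beta\in\mathcal P_2(\mathbb R)$ and let $U$ be uniform on $(0,1)$. The law of $(F_\alpha^{-1}(U),F_\beta^{-1}(U))$ is the unique optimal plan for the quadratic cost (Santambrogio, 2015, Chapter 2). Equivalently, it maximizes $\mathbb E[AB]$ over all couplings of $A\sim\alpha$ and $B\sim\beta$. In particular, $\mathrm W_2^2(\alpha,\beta)=\int_0^1(F_\alpha^{-1}-F_\beta^{-1})^2$.

**Sliced-Wasserstein distance.** Write $\mu_\theta$ for the image of $\mu$ under $x\mapsto\langle x,\theta\rangle$. Write $d\theta$ for the uniform probability on $\mathbb S^{d-1}$, so that $\int\theta\theta^{\mathsf T}d\theta=I/d$. Then
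$$\mathrm{SW}_2^2(\mu,\rho)=\int \mathrm W_2^2(\mu_\theta,\rho_\theta)\,d\theta .$$
We fix a target $\rho\in\mathcal P_2(\mathbb R^d)$ and abbreviate $F_\theta=F_{\mu_\theta}$ and $Q_\theta=F_{\rho_\theta}^{-1}$.

**Barycentric maps.** Let $\gamma_\theta$ be the law of $(A,V)=(F_\theta^{-1}(U),Q_\theta(U))$, and let $\bar\gamma_\theta(u)=\mathbb E[V\mid A=u]$. We always have $F_\theta(A-)\le U\le F_\theta(A)$. Thus $V=Q_\theta(F_\theta(A))$ when $A$ is not an atom of $\mu_\theta$. Given that $A$ equals an atom $u$, the variable $U$ is uniform between $F_\theta(u-)$ and $F_\theta(u)$. As in Choi and Seo (2027, Section 2.1), we may therefore use the everywhere defined version
$$\bar\gamma_\theta(u)=\int_0^1Q_\theta\big((1-s)F_\theta(u-)+sF_\theta(u)\big)\,ds. \tag{1}$$

The values $Q_\theta(0)$ and $Q_\theta(1)$ only affect a $\mu_\theta$-null set. If $\rho$ has compact support, we fix $R$ with $\operatorname{spt}\rho\subseteq\overline B(0,R)$ and set these values to $-R$ and $R$. Otherwise we set both to $0$.

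All these functions are jointly Borel in $\theta$ and their argument. Indeed, distribution functions of projections are masses of half-spaces, and for $0<s<1$ we have $Q_\theta(s)\le u$ exactly when $s\le F_{\rho_\theta}(u)$.

## 3. Limits of critical points

We work with the notion of criticality in Definition 4.2 of VKM.

**Definition 3.1.** Given $\mu\in\mathcal P_2(\mathbb R^d)$, set
$$v_\mu(x)=\frac xd-\int\bar\gamma_\theta(\langle x,\theta\rangle)\,\theta\,d\theta . \tag{2}$$
We call $\mu$ a *barycentric Lagrangian critical point*, or simply *critical*, when $v_\mu$ vanishes $\mu$-almost everywhere.

Jensen's inequality gives $v_\mu\in L^2(\mu)$. By Fubini's theorem, any other jointly measurable version of $\bar\gamma_\theta$ yields the same field $\mu$-almost everywhere.

**Theorem 3.2 (VKM, Theorem 4.5).** *Let $\rho$ have compact support. Then every atomless weak limit $\mu$ of a sequence of critical measures $\mu_N$ is critical.*

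VKM also assume that $\rho$ has no atoms, which is not needed. The proof is in Appendix A.1. Its idea is that every point $x$ in the support of $\mu$ is a limit of points $x_N$ with $v_{\mu_N}(x_N)=0$. By (1), only a jump of $F_\theta$ or of $Q_\theta$ can prevent this equation from passing to the limit. A typical $x$ avoids these jumps in almost every direction.

The convergence step is the one Choi and Seo use in their regular setting. The observation here is that it is only needed at a typical point, where the required continuity is automatic.

Passing to the limit in couplings, rather than at points, removes the remaining hypotheses.

**Proposition 3.3.** *For every $\rho\in\mathcal P_2(\mathbb R^d)$, the set of critical measures is closed under weak convergence.*

The proof, in Appendix A.2, is independent of that of Theorem 3.2. It combines the usual compactness argument for transport plans with one geometric fact: in almost every direction, each atom of $\mu_\theta$ comes from a single atom of $\mu$.

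## 4. Lower-dimensional critical points: instability

### 4.1. Comparison with the mean pairwise distance

For a measure on $\mathbb R^d$ or on $\mathbb R$, define
$$\mathcal E(\mu)=\iint|x-y|\,d\mu(x)\,d\mu(y).$$
Let $c_d=\int|\theta_1|\,d\theta>0$. Rotation invariance gives $\int\mathcal E(\mu_\theta)\,d\theta=c_d\,\mathcal E(\mu)$. The next lemma bounds the effect on SW of adding centered noise.

**Lemma 4.1.** *Suppose that every $\rho_\theta$ has a density bounded by $b$. Let $X\sim\mu\in\mathcal P_2(\mathbb R^d)$, let $Z$ be a centered square-integrable vector independent of $X$, and let $\nu$ be the law of $X+Z$. Then*
$$\mathrm{SW}_2^2(\nu,\rho)-\mathrm{SW}_2^2(\mu,\rho)\le\frac{\mathbb E|Z|^2}{d}-\frac{c_d}{2b}\big(\mathcal E(\nu)-\mathcal E(\mu)\big).$$

The proof is in Appendix A.3. The density bound makes $Q_\theta(s)$ the sum of $s/b$ and a nondecreasing function. The linear part produces $\mathcal E$ through the classical quantile formula for Gini's mean difference, as in the uniform case of Cozzi and Santambrogio. The nondecreasing part contributes with a favorable sign. This is a classical property of the convex order, and we include its one-line proof.

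### 4.2. Measures containing a segment

For a unit vector $n$, let $\mu^t$ be the average of the translates of $\mu$ by $tn$ and $-tn$.

**Theorem 4.2.** *Let $d\ge2$, and suppose that every $\rho_\theta$ has a density bounded by $b$. Let $\mu\in\mathcal P_2(\mathbb R^d)$ satisfy $\mu\ge a\mathcal H^1|_S$, where $a>0$ and $\mathcal H^1|_S$ is length measure on a segment $S$ of length $L>0$. If $n$ is orthogonal to $S$, then for all $t\ne0$,*
$$\mathrm{SW}_2^2(\mu^t,\rho)\le\mathrm{SW}_2^2(\mu,\rho)+\frac{t^2}{d}-\frac{c_d\,a^2L}{2b}\,t^2\log\Big(1+\frac L{|t|}\Big).$$
*In particular, for each $C>0$ we have $\mathrm{SW}_2^2(\mu^t,\rho)\le\mathrm{SW}_2^2(\mu,\rho)-Ct^2$ whenever $|t|$ is small enough.*

The proof is in Appendix A.4. For $d=2$, the last assertion gives Proposition 5.2 of VKM. The perturbation is theirs, and a logarithmic divergence already appears in their angular integral. Here it comes from the divergence of $\iint_{S\times S}|x-y|^{-1}$, the Riesz energy that also appears in Vauthier (2026). No decomposition of $\mu$ or $\rho$ is needed, because every pair of points contributes to $\mathcal E(\mu^t)-\mathcal E(\mu)$ with the same sign.

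## 5. Conclusion

Both results follow from monotonicity properties of the quantile functions of the target. A monotone function has only countably many jumps, which gives the limit theorem. Under a density bound, $Q_\theta$ stays monotone after subtracting $s/b$, which gives the instability. As in VKM, the destabilizing perturbation splits mass. Theorem 4.2 therefore makes no claim about perturbations induced by a vector field.

## References

Billingsley, P. *Probability and Measure*, third edition. Wiley, 1995.

Choi, B. and Seo, G. Smooth and stable spurious critical points of the sliced-Wasserstein loss. arXiv:2612.44910, 2027.

Cozzi, G. and Santambrogio, F. $\lambda$-geodesic convexity of the squared sliced-Wasserstein distance. arXiv:2610.20972, 2026.

Rabin, J., Peyré, G., Delon, J., and Bernot, M. Wasserstein barycenter and its application to texture mixing. In *Scale Space and Variational Methods in Computer Vision*. Springer, 2012.

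Santambrogio, F. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

Sarrazin, C. PhD thesis, HAL tel-03585897, Chapter 4.

Vauthier, C. Gradient descent convergence and second-order analysis of the Sliced-Wasserstein distance. arXiv:2612.14031, 2026.

Vauthier, C., Korba, A., and Mérigot, Q. Towards understanding gradient dynamics of the Sliced-Wasserstein distance via critical point analysis. In *ICML*, PMLR 267:61071–61107, 2025. arXiv:2502.06525.

## A. Proofs

We write $F_{N,\theta}$, $\gamma_{N,\theta}$ and $\bar\gamma_{N,\theta}$ for the objects of Section 2 associated with $\mu_N$.

### A.1. Proof of Theorem 3.2

*Step 1: a typical point avoids the jumps.* Let $X,X'$ be independent with law $\mu$. Since $\mu$ is atomless, $X\ne X'$ almost surely. The directions orthogonal to a nonzero vector form a null set, so Fubini's theorem gives $\mathbb P(\langle X,\theta\rangle=\langle X',\theta\rangle)=0$ for almost every $\theta$.

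For such $\theta$, the function $F_\theta$ is continuous. Hence $F_\theta(\langle X,\theta\rangle)$ is uniform, and it almost surely avoids the countably many discontinuities of $Q_\theta$. By Fubini's theorem again, $\mu$-almost every $x$ lies in $\operatorname{spt}\mu$ and satisfies:
$$\text{for a.e. }\theta,\quad F_\theta\text{ is continuous, and }Q_\theta\text{ is continuous at }F_\theta(\langle x,\theta\rangle). \tag{3}$$
Fix such an $x$. We show that $v_\mu(x)=0$.

*Step 2: approximation by zeros.* Each open ball centered at $x$ has positive $\mu$-mass. For all large $N$ it therefore has positive $\mu_N$-mass, and so contains a zero of $v_{\mu_N}$. Thus we can choose $x_N\to x$ with
$$\frac{x_N}d=\int\bar\gamma_{N,\theta}(\langle x_N,\theta\rangle)\,\theta\,d\theta. \tag{4}$$
The integrand is bounded by $R$. In particular $|x|\le dR$, which shows that $\mu\in\mathcal P_2(\mathbb R^d)$.

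*Step 3: passage to the limit.* Take $\theta$ as in (3), and put $u_N=\langle x_N,\theta\rangle$ and $u=\langle x,\theta\rangle$. For $\varepsilon>0$ and large $N$,
$$F_{N,\theta}(u-\varepsilon)\le F_{N,\theta}(u_N-)\le F_{N,\theta}(u_N)\le F_{N,\theta}(u+\varepsilon).$$
The outer terms tend to $F_\theta(u\mp\varepsilon)$. Letting $\varepsilon\to0$ shows that both inner terms tend to $F_\theta(u)$. By (1) and the monotonicity of $Q_\theta$,
$$Q_\theta\big(F_{N,\theta}(u_N-)\big)\le\bar\gamma_{N,\theta}(u_N)\le Q_\theta\big(F_{N,\theta}(u_N)\big).$$
So (3) gives $\bar\gamma_{N,\theta}(u_N)\to Q_\theta(F_\theta(u))=\bar\gamma_\theta(u)$. Dominated convergence in (4) now yields $v_\mu(x)=0$. $\square$

### A.2. Proof of Proposition 3.3

Let the $\mu_N$ be critical and converge weakly to $\mu$. By (2) and Jensen's inequality, $\int|x|^2d\mu_N\le d\int|y|^2d\rho$. Hence $\mu\in\mathcal P_2(\mathbb R^d)$. By Fubini's theorem, almost every $\theta$ satisfies
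$$(\mu\otimes\mu)\{(x,y):x\ne y,\ \langle x-y,\theta\rangle=0\}=0. \tag{5}$$
Fix such a direction. We claim that, for any random pair $(X,V)$,
$$X\sim\mu\ \text{ and }\ (\langle X,\theta\rangle,V)\sim\gamma_\theta\quad\Longrightarrow\quad\mathbb E[V\mid X]=\bar\gamma_\theta(\langle X,\theta\rangle). \tag{6}$$

On the event that $\langle X,\theta\rangle$ is not an atom of $\mu_\theta$, we already have $V=\bar\gamma_\theta(\langle X,\theta\rangle)$ almost surely. Now let $u$ be one of the countably many atoms. By (5), the restriction of $\mu$ to the hyperplane $\{\langle x,\theta\rangle=u\}$ is a point mass. So $X$ is almost surely constant on the event $\{\langle X,\theta\rangle=u\}$. On that event, $\mathbb E[V\mid X]=\mathbb E[V\mid\langle X,\theta\rangle=u]=\bar\gamma_\theta(u)$. This proves (6).

Next, draw $X_N\sim\mu_N$. Given $X_N$, draw $V_N$ from the conditional law of $\gamma_{N,\theta}$ at first coordinate $\langle X_N,\theta\rangle$. For a continuous, compactly supported vector field $\xi$, set
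$$\begin{aligned}I_N(\theta)&=\int\langle\xi(x),\theta\rangle\big(\langle x,\theta\rangle-\bar\gamma_{N,\theta}(\langle x,\theta\rangle)\big)\,d\mu_N(x)\\&=\mathbb E\big[\langle\xi(X_N),\theta\rangle(\langle X_N,\theta\rangle-V_N)\big].\end{aligned}$$
Define $I(\theta)$ by the first line, with $\mu$ and $\bar\gamma_\theta$ in place of $\mu_N$ and $\bar\gamma_{N,\theta}$.

The laws of $(X_N,V_N)$ are tight. Also $\gamma_{N,\theta}\to\gamma_\theta$ weakly, because $F_{N,\theta}^{-1}\to F_\theta^{-1}$ almost everywhere. Hence every subsequential limit $(X,V)$ in law satisfies the hypotheses of (6). The expectations converge along such a subsequence: the integrand is continuous and bounded by a multiple of $1+|V_N|$, and $V_N$ has the fixed law $\rho_\theta$. By (6), the limit is always $I(\theta)$. Thus $I_N(\theta)\to I(\theta)$.

Finally, $|I_N(\theta)|\le\sup_x|x||\xi(x)|+\|\xi\|_\infty\int|y|\,d\rho$. Dominated convergence gives
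$$\int\langle\xi,v_\mu\rangle\,d\mu=\int I(\theta)\,d\theta=\lim_N\int I_N(\theta)\,d\theta=\lim_N\int\langle\xi,v_{\mu_N}\rangle\,d\mu_N=0.$$
Since $\xi$ is arbitrary, $v_\mu=0$ in $L^2(\mu)$. $\square$

### A.3. Proof of Lemma 4.1

Fix $\theta$, and let $p$ and $q$ be the quantile functions of $\mu_\theta$ and $\nu_\theta$. Since $Z$ is centered and independent of $X$,
$$\int_0^1(q-p)=0,\qquad\int_0^1(q^2-p^2)=\mathbb E\langle Z,\theta\rangle^2. \tag{7}$$

The function $F_{\rho_\theta}$ is $b$-Lipschitz, and $F_{\rho_\theta}(Q_\theta(s))=s$ on $(0,1)$. Therefore $g(s)=Q_\theta(s)-s/b$ is nondecreasing there.

Take $U$ uniform and independent of $Z$. Then $p(U)+\langle Z,\theta\rangle$ has law $\nu_\theta$. The monotone coupling maximizes the expected product, so
$$\int_0^1qg\ \ge\ \mathbb E\big[(p(U)+\langle Z,\theta\rangle)\,g(U)\big]=\int_0^1pg. \tag{8}$$

Since $p$ is nondecreasing,
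$$\mathcal E(\mu_\theta)=2\iint_{0<r<s<1}(p(s)-p(r))\,dr\,ds=\int_0^1(4s-2)\,p(s)\,ds,$$
and the same formula holds for $\nu_\theta$ and $q$. With (7) and (8), this gives
$$\int_0^1(q-p)\,Q_\theta\ \ge\ \frac1b\int_0^1s\,(q(s)-p(s))\,ds=\frac{\mathcal E(\nu_\theta)-\mathcal E(\mu_\theta)}{4b}.$$
Expanding the squares in the quantile formula for $\mathrm W_2^2$, we obtain
$$\begin{aligned}\mathrm W_2^2(\nu_\theta,\rho_\theta)-\mathrm W_2^2(\mu_\theta,\rho_\theta)&=\int_0^1(q^2-p^2)-2\int_0^1(q-p)\,Q_\theta\\&\le\mathbb E\langle Z,\theta\rangle^2-\frac{\mathcal E(\nu_\theta)-\mathcal E(\mu_\theta)}{2b}.\end{aligned}$$
Integrating over $\theta$ proves the lemma. $\square$

### A.4. Proof of Theorem 4.2

Let $Z=\pm tn$ with equal probabilities, so that $\nu=\mu^t$ in Lemma 4.1 and $\mathbb E|Z|^2=t^2$. The difference of two independent copies of $Z$ takes the values $2tn$, $-2tn$ and $0$ with probabilities $\frac14$, $\frac14$ and $\frac12$. Hence
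$$\mathcal E(\mu^t)-\mathcal E(\mu)=\iint k(x-y)\,d\mu(x)\,d\mu(y),\qquad k(z)=\frac{|z+2tn|+|z-2tn|-2|z|}{4}.$$

The triangle inequality gives $k\ge0$. When $z$ is orthogonal to $n$,
$$k(z)=\frac{\sqrt{|z|^2+4t^2}-|z|}{2}=\frac{2t^2}{\sqrt{|z|^2+4t^2}+|z|}\ge\frac{t^2}{|z|+|t|}.$$
Using $\mu\ge a\mathcal H^1|_S$ and parametrizing $S$ by arc length, we get
$$\mathcal E(\mu^t)-\mathcal E(\mu)\ge a^2t^2\int_0^L\!\!\int_0^L\frac{dr\,ds}{|r-s|+|t|}\ge a^2L\,t^2\log\Big(1+\frac L{|t|}\Big).$$
The last step holds because the inner integral equals $\log\big[(1+\frac s{|t|})(1+\frac{L-s}{|t|})\big]$, which is at least $\log(1+\frac L{|t|})$.

Lemma 4.1 now gives the stated bound. The final assertion follows because the logarithm tends to infinity as $t\to0$. $\square$
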